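# Semi-local convergence of the Newton–Potra method under ω-conditions: weaker criteria and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semi-local convergence theorems are proved for the Newton–Potra method in Banach spaces under ω-conditions on the derivative and on first-order divided differences. The first contains the main theorem of Argyros, Shakhno, Shunkin and Yarmola (2021), and the second contains the usual majorizing-sequence criterion. For a Lipschitz derivative and a sufficiently short first step, the admissible normalized oscillation of the divided differences rises from $1/5$ to $(7-\sqrt5)/22=0.2165\ldots$. An example with a nonsymmetric divided difference shows that it cannot exceed $2/9$. If the divided differences are also Lipschitz, a Kantorovich-type condition with constant $0.44$ suffices, and no constant above $1/2$ is possible.

2020 *Mathematics Subject Classification*: 65J15, 65H10, 49M15.

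*Key words and phrases*: Newton–Potra method, nondifferentiable operator, divided difference, semi-local convergence.

## 1. Introduction

Let $E_1,E_2$ be Banach spaces and let $D\subseteq E_1$ be open. We seek a solution of

$$H(x)\equiv F(x)+Q(x)=0,\tag{1.1}$$

where $F:D\to E_2$ has a Fréchet derivative and $Q:D\to E_2$ is only continuous. A *divided difference* of $Q$ is a family of bounded linear operators $Q(x;y)$, $x,y\in D$, with $Q(x;y)(x-y)=Q(x)-Q(y)$. Symmetry in $x,y$ is not required.

Zabrejko and Nguen [12] treated (1.1) by inverting $F'(x_n)$ alone. Cătinaş [6] obtained a faster, Newton–secant method by inverting $F'(x_n)+Q(x_n;x_{n-1})$. Applying Potra's three-point formula [9] to $Q$ gives the *Newton–Potra method*

$$\begin{aligned}x_{n+1}&=x_n-A_n^{-1}H(x_n),\qquad n\ge0,\\ A_n&=F'(x_n)+Q(x_n;x_{n-1})+Q(x_{n-2};x_n)-Q(x_{n-2};x_{n-1}).\end{aligned}\tag{1.2}$$

The analyses in [4, 9, 10] use Lipschitz conditions that also involve second-order divided differences, which are not assumed here. First-order ω-conditions, used for the secant method by Hernández and Rubio [8], allow $Q$ to be nondifferentiable. Shakhno and Yarmola [11] applied them to (1.2). Their result was extended by Argyros, Shakhno, Shunkin and Yarmola [5, Theorem 2.1], the work closest to ours.

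The proof in [5] bounds each step by the preceding ones and adds up the step lengths. So does the usual majorizing-sequence argument for Newton-like methods [1, 2, 3, 7]. We follow instead the points that Cătinaş's method would produce from $x_n$ and $x_{n-1}$. These points are never computed, but they reveal a cancellation between consecutive steps of (1.2). This yields two theorems for general ω-conditions.

To describe the gain, let $\|A_0^{-1}H(x_0)\|\le\eta$ with $\eta>0$, and suppose that on $D$

$$\|A_0^{-1}(F'(x)-F'(y))\|\le L\|x-y\|.\tag{1.3}$$

The typical nonsmooth situation, which is that of the example in [5], is

$$\|A_0^{-1}(Q(x;y)-Q(u;v))\|\le\varepsilon.\tag{1.4}$$

With these data, both earlier arguments need $\varepsilon<1/5$ and $L\eta=O((1-5\varepsilon)^2)$. Provided $D$ contains the closed ball of radius $2.53\eta$ about $x_0$, and $L>0$, we prove convergence for

$$L\eta\le0.3\,(1-\varepsilon/\varepsilon_*),\qquad\varepsilon_*=\frac{7-\sqrt5}{22}=0.2165\ldots.$$

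We also show that convergence can fail if $2L\eta>(1-\frac92\varepsilon)(1+\frac12\varepsilon)$. Hence, for $0\le\varepsilon\le1/5$, our bound on $L\eta$ is within a factor $2.4$ of the best one valid for all Banach spaces and divided differences. The earlier bounds lose an unbounded factor on this range.

If instead

$$\|A_0^{-1}(Q(x;y)-Q(u;v))\|\le K(\|x-u\|+\|y-v\|),\tag{1.5}$$

then $(L+2K)\eta+2K\|x_0-x_{-1}\|\le0.44$ suffices, again provided $D$ contains a specified ball. For $L=0$ and coinciding initial points this reads $2K\eta\le0.44$. In that case [5] requires $2K\eta\le0.114\ldots$, and the constant cannot exceed $1/2$.

## 2. Semi-local convergence

Write $\overline{U(x,r)}$ for the closed ball with center $x$ and radius $r$. Fix $x_{-2},x_{-1},x_0\in D$ and set $Q_0=A_0-F'(x_0)$. We say that *conditions* (C) hold if $A_0$ is invertible, $\|A_0^{-1}H(x_0)\|\le\eta$ with $\eta>0$, $\Omega=\overline{U(x_0,R)}\subset D$, and

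$$\|A_0^{-1}(F'(x)-F'(x_0))\|\le\omega_1^0(\|x-x_0\|),\tag{2.1}$$

$$\|A_0^{-1}(Q(x;y)-Q_0)\|\le\omega_0(\|x-x_0\|,\|y-x_0\|),\tag{2.2}$$

$$\|A_0^{-1}(F'(x)-F'(y))\|\le\omega_1(\|x-y\|),\tag{2.3}$$

$$\|A_0^{-1}(Q(x;y)-Q(u;v))\|\le\omega_2(\|x-u\|,\|y-v\|).\tag{2.4}$$

The points range over $\Omega$ in (2.1)–(2.3) and over $\Omega\cup\{x_{-1}\}$ in (2.4). The four functions are nonnegative and nondecreasing in each argument, and need not vanish at zero. Put

$$\begin{gathered}a(t,t')=\omega_1^0(t)+\omega_0(t,t'),\qquad g(s)=\int_0^1\omega_1(\theta s)\,d\theta,\\ b(s,s')=g(s)+\omega_2(s,s'),\qquad c(s)=\omega_2(0,s),\qquad\nu=(g(\eta)+\omega_0(\eta,0))\eta.\end{gathered}\tag{2.5}$$

**THEOREM 2.1.** *Let conditions* (C) *hold and put $m=1-a(R,R)$. Assume that for some $s\ge\eta$ we have $c(s)<m$, $\nu\le(m-c(s))s$ and*

$$q:=\frac{\omega_2(s,s)}{m}+\frac{g(s)+c(s)}{m-c(s)}<1,\qquad\eta+(1+q)\frac{\nu}{m}\le R.\tag{2.6}$$

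*Then* (1.1) *has exactly one solution $x^*$ in $\Omega$. All iterates* (1.2) *exist and lie in $\Omega$, and for $n\ge1$,*

$$\|x_n-x^*\|\le q^{n-1}\frac{\nu}{m},\tag{2.7}$$

$$\|x_{n+1}-x^*\|\le\frac{b(\|x_n-x^*\|,\|x_n-x_{n-1}\|)+c(\|x_n-x_{n-1}\|)}{m-c(s)}\,\|x_n-x^*\|.\tag{2.8}$$

*In particular, the convergence is Q-superlinear if $\omega_1(t)\to0$ and $\omega_2(t,t)\to0$ as $t\to0$.*

*Proof.* Multiplying $F$, $Q$ and $Q(\cdot\,;\cdot)$ by $A_0^{-1}$ does not change the iterates, so we assume $A_0=I$.

*Step 1: basic estimates.* For $x,y,z\in\Omega$ define

$$B(x,y)=F'(x)+Q(x;y),\qquad M(z,x)=\int_0^1F'(x+\theta(z-x))\,d\theta+Q(z;x).$$

The integral is taken on each vector separately. It exists because the integrand is bounded and is a pointwise limit of continuous difference quotients. For $x,z\in\overline{U(x_0,r)}$ with $r\le R$,

$$H(z)-H(x)=M(z,x)(z-x),\qquad\|I-M(z,x)\|\le a(r,r).\tag{2.9}$$

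Conditions (2.1)–(2.4) also give

$$\|I-B(x,y)\|\le a(\|x-x_0\|,\|y-x_0\|),\tag{2.10}$$

$$\|M(z,x)-B(x,y)\|\le b(\|z-x\|,\|x-y\|),\tag{2.11}$$

$$\|M(z,x)-B(z,x)\|\le g(\|z-x\|).\tag{2.12}$$

Suppose $n\ge1$ and $x_0,\dots,x_n\in\Omega$, and put $B_n=B(x_n,x_{n-1})$. Since $A_n-B_n=Q(x_{n-2};x_n)-Q(x_{n-2};x_{n-1})$,

$$\|A_n-B_n\|\le c(\|x_n-x_{n-1}\|).\tag{2.13}$$

Finally, $\|x_1-x_0\|\le\eta\le R$ and $H(x_1)=(M(x_1,x_0)-I)(x_1-x_0)$. By (2.2) and (2.3),

$$\|H(x_1)\|\le\nu.\tag{2.14}$$

*Step 2: the auxiliary points.* Whenever the inverses exist, let

$$w_n=x_n-B_n^{-1}H(x_n).$$

Substituting $H(x_n)=B_n(x_n-w_n)$ in (1.2) yields

$$x_{n+1}-w_n=A_n^{-1}(A_n-B_n)(x_n-w_n).\tag{2.15}$$

If $x_{n+1}\in\Omega$ and $M_n=M(x_{n+1},x_n)$, then

$$H(x_{n+1})=B_n(x_n-w_n)+M_n\big((x_{n+1}-w_n)-(x_n-w_n)\big).$$

Since $B_{n+1}(w_{n+1}-w_n)=B_{n+1}(x_{n+1}-w_n)-H(x_{n+1})$, it follows that

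$$B_{n+1}(w_{n+1}-w_n)=(M_n-B_n)(x_n-w_n)+(B_{n+1}-M_n)(x_{n+1}-w_n).\tag{2.16}$$

The divided differences of $Q$ cancel in $B_{n+1}-M_n$. This is the cancellation mentioned in the introduction.

*Step 3: the solution.* Set $\sigma_n=q^{n-1}\nu/m$. By (2.9), the map $G(x)=x-H(x)$ has Lipschitz constant $1-m<1$ on $\Omega$. The ball $\overline{U(x_1,\sigma_1)}$ lies in $\Omega$ by (2.6), and on this ball

$$\|G(x)-x_1\|\le(1-m)\sigma_1+\nu=\sigma_1.$$

The contraction principle gives a solution $x^*$ with $\|x^*-x_1\|\le\sigma_1$, and it is the only one in $\Omega$.

*Step 4: induction.* By (2.10), $\|B(x,y)^{-1}\|\le1/m$ for $x,y\in\Omega$. We claim that for every $n\ge1$ the points $x_0,\dots,x_n$ exist and lie in $\Omega$, and

$$\|x_n-x_{n-1}\|\le s,\qquad\|x_n-w_n\|\le\sigma_n,\qquad\|x_n-x^*\|\le\sigma_n.$$

For $n=1$ this follows from (2.14) and Step 3. Assume it for $n$, and write $c=c(s)$. By (2.10) and (2.13), $A_n$ is invertible and $\|A_n^{-1}\|\le1/(m-c)$. Hence (2.15) gives

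$$\|x_{n+1}-w_n\|\le\frac{c\,\sigma_n}{m-c},\qquad\|x_{n+1}-x_n\|\le\frac{m\sigma_n}{m-c}\le\frac{\nu}{m-c}\le s.$$

Next, $B_n(w_n-x^*)=(B_n-M(x^*,x_n))(x_n-x^*)$ and $\sigma_n\le s$. Therefore, by (2.11),

$$\|x_{n+1}-x^*\|\le\Big(\frac{c}{m-c}+\frac{b(s,s)}{m}\Big)\sigma_n\le q\sigma_n.$$

Thus $\|x_{n+1}-x_0\|\le q\sigma_1+\sigma_1+\eta\le R$, so $x_{n+1}\in\Omega$. Now (2.16), (2.11) and (2.12) imply

$$\begin{aligned}\|x_{n+1}-w_{n+1}\|&\le\|x_{n+1}-w_n\|+\|w_{n+1}-w_n\|\\&\le\Big(\frac{c}{m-c}+\frac{g(s)+\omega_2(s,s)}{m}+\frac{g(s)\,c}{m(m-c)}\Big)\sigma_n=q\sigma_n.\end{aligned}$$

This proves the claim, and with it (2.7). Estimate (2.8) follows from (2.11), (2.13) and the identity $A_n(x_{n+1}-x^*)=(A_n-M(x^*,x_n))(x_n-x^*)$. ∎

Theorem 2.1 uses the same bounds at every step. The next theorem lets them vary.

**THEOREM 2.2.** *Let conditions* (C) *hold. Given nonnegative numbers $u_1$ and $p_n,z_n$ $(n\ge1)$, put $t_0=0$, $t_1=s_0=\eta$, and for $n\ge1$,*

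$$\begin{gathered}u_{n+1}=p_n+z_n,\qquad s_n=u_n+p_n,\qquad t_{n+1}=\eta+u_1+\sum_{k=1}^{n-1}z_k+p_n,\\ m_n=1-a(t_n,t_{n-1}),\qquad c_n=c(s_{n-1}).\end{gathered}$$

*Assume that $u_n\to0$ and that for all $n\ge1$ we have $t_n\le R$, $c_n<m_n$ and*

$$m_1u_1\ge\nu,\qquad(m_n-c_n)p_n\ge c_nu_n,\qquad m_{n+1}z_n\ge b(s_n,s_{n-1})u_n+g(s_n)p_n.\tag{2.17}$$

*Then all iterates* (1.2) *exist, lie in $\Omega$ and tend to a solution $x^*$ of* (1.1)*, with*

$$\|x_n-x^*\|\le u_n+\sum_{k\ge n}z_k,\qquad n\ge1.$$

*If $r\le R$ and $a(r,r)<1$, then $\overline{U(x_0,r)}$ contains at most one solution.*

*Proof.* Steps 1 and 2 above remain valid. We show by induction that $\|x_k-x_0\|\le t_k$ for $0\le k\le n$, and

$$\|x_n-x_{n-1}\|\le s_{n-1},\qquad\|x_n-w_n\|\le u_n,\qquad\|w_n-x_0\|\le t_{n+1}-p_n.$$

For $n=1$ use (2.10), (2.14) and $m_1u_1\ge\nu$.

If the statement holds for $n$, then $\|A_n^{-1}\|\le1/(m_n-c_n)$ by (2.10) and (2.13). From (2.15) and (2.17) we get $\|x_{n+1}-w_n\|\le p_n$. Hence $\|x_{n+1}-x_n\|\le s_n$ and $\|x_{n+1}-x_0\|\le t_{n+1}\le R$. Then $\|B_{n+1}^{-1}\|\le1/m_{n+1}$, and (2.16), (2.11), (2.12) and (2.17) give $\|w_{n+1}-w_n\|\le z_n$. The triangle inequality completes the induction.

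Since $\sum z_k\le R$, the points $w_n$ converge to some $x^*$. As $u_n\to0$, so do the $x_n$, with the stated bound. Moreover, $\|H(x_n)\|\le\|B_n\|u_n\le2u_n$, so $H(x^*)=0$. The last assertion follows from (2.9). ∎

The convergence part of this proof uses the family $B(x,y)$ only through (2.10)–(2.14), because (2.15) and (2.16) hold for any choice of $B$. It therefore applies to any other family satisfying (2.10)–(2.14) with some $\nu$ and some nonnegative nondecreasing $a,b,c,g$. This is used in Corollary 2.4.

**COROLLARY 2.3.** *Let $A_0$ be invertible, let $\|A_0^{-1}H(x_0)\|\le\eta$, and let* (1.3) *and* (1.4) *hold on $D$, with $L,\eta>0$. If*

$$L\eta\le0.3\,(1-\varepsilon/\varepsilon_*),\qquad\varepsilon_*=(7-\sqrt5)/22,$$

*and $\overline{U(x_0,2.53\eta)}\subset D$, then Theorem* 2.1 *applies with $R=2.53\eta$ and $s=1.24\eta$.*

*Proof.* Conditions (C) hold with $\omega_1^0(t)=\omega_1(t)=Lt$, $\omega_0=2\varepsilon$ and $\omega_2=\varepsilon$. Let $h=L\eta$ and $k=(3-\sqrt5)/2=0.3819\ldots$. Then $1+k^2=3k$ and $1/\varepsilon_*=2+1/k$, so the hypothesis gives

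$$m=1-2\varepsilon-2.53h\ge\varepsilon/k+0.8h.$$

Consequently, $m-\varepsilon\ge(1-k)m>0$ and $\nu=(h/2+2\varepsilon)\eta\le2km\eta$. Hence

$$\frac{\nu}{m-\varepsilon}\le\frac{2k}{1-k}\eta<s,\qquad\eta+\frac{2\nu}{m}\le(1+4k)\eta<R.$$

It remains to check that $q<1$. Using $\varepsilon^2/m\ge2k\varepsilon-k^2m$ and $3-2k=(1-k^2)/k$, we find

$$\begin{aligned}(1-q)(m-\varepsilon)&=m-3\varepsilon+\varepsilon^2/m-0.62h\\&\ge(1-k^2)(m-\varepsilon/k)-0.62h\ge(0.85\cdot0.8-0.62)h>0.\qquad∎\end{aligned}$$

**COROLLARY 2.4.** *Let $A_0$ be invertible, let $\|A_0^{-1}H(x_0)\|\le\eta$ with $\eta>0$, and let $\|x_0-x_{-1}\|\le\alpha$. Suppose* (1.3) *and* (1.5) *hold on $D$, with $L+2K>0$. If*

$$(L+2K)\eta+2K\alpha\le0.44\tag{2.18}$$

*and $\overline{U(x_0,2(\eta+\alpha))}\subset D$, then the iterates* (1.2) *exist, stay in this ball and converge to a solution of* (1.1)*. The statement is false if $0.44$ is replaced by a number greater than $1/2$.*

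*Proof.* Assume $A_0=I$. Enlarge $L$ and $K$ by a common factor so that (2.18) is an equality, and rescale the norm so that $L+2K=1$. With $\rho=2K\alpha$ we then have $\eta+\rho=0.44$ and $R:=2(\eta+\alpha)\ge0.88$. By (1.3) and (1.5),

$$\|M(x,y)-M(u,v)\|\le\tfrac12(\|x-u\|+\|y-v\|),$$

$$\|M(x_0,x_0)-I\|\le\rho,\qquad\|A_n-M(x_n,x_{n-1})\|\le\tfrac12\|x_n-x_{n-1}\|.$$

Thus the choice $B=M$ satisfies (2.10)–(2.14) with

$$a(t,t')=\rho+\frac{t+t'}2,\quad b(s,s')=\frac{s+s'}2,\quad c(s)=\frac s2,\quad g=0,\quad\nu=\frac{0.44^2-\rho^2}{2}.$$

Take the following exact values, and put $p_n=0.2u_n$, $z_n=0.3u_n$ for $n\ge7$.

| $n$ | $u_n$ | $p_n$ | $z_n$ | $t_n+\rho$ | $m_n$ |
|---|---|---|---|---|---|
| 1 | 0.1270 | 0.0500 | 0.0831 | 0.4400 | $0.78-\rho/2$ |
| 2 | 0.1331 | 0.0308 | 0.0647 | 0.6170 | 0.47150 |
| 3 | 0.0955 | 0.0291 | 0.0479 | 0.6809 | 0.35105 |
| 4 | 0.0770 | 0.0213 | 0.0364 | 0.7439 | 0.28760 |
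| 5 | 0.0577 | 0.0152 | 0.0246 | 0.7840 | 0.23605 |
| 6 | 0.0398 | 0.0089 | 0.0138 | 0.8143 | 0.20085 |
| 7 | 0.0227 | 0.00454 | 0.00681 | 0.8326 | 0.17655 |

The first inequality in (2.17) holds because $2(m_1u_1-\nu)=\rho^2-0.127\rho+0.00452>0$. For $n\le6$ the other two follow by substitution, using $s_0\le0.44$ and $m_1-c_1=0.56$.

For $n\ge7$ we have $u_{n+1}=u_n/2$ and $t_{n+1}+\rho\le0.8375+0.6u_7<0.852$. Hence $m_n>0.148$, $c_n\le0.02435$ and $b(s_n,s_{n-1})<0.038$. These bounds give $0.2(m_n-c_n)\ge c_n$ and $0.3m_{n+1}\ge b(s_n,s_{n-1})$. So (2.17) holds for all $n$, and Theorem 2.2, with the observation following it, yields convergence.

For the last assertion take $F(x)=x-\eta$, $Q(x)=-Kx^2$ and $Q(x;y)=-K(x+y)$ on $\mathbb R$, with $x_{-2}=x_{-1}=x_0=0$. There is no solution if $2K\eta>1/2$. ∎

We now show how far Corollary 2.3 could at most be extended.

**THEOREM 2.5.** *Let $L\ge0$ and $\varepsilon,\eta>0$ satisfy*

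$$2L\eta>\big(1-\tfrac92\varepsilon\big)\big(1+\tfrac12\varepsilon\big).\tag{2.19}$$

*Then on $D=E_1=E_2=\ell^1$ there are $F$, $Q$, a nonsymmetric divided difference of $Q$ and initial points with the following properties. Conditions* (1.3)*,* (1.4) *and $\|A_0^{-1}H(x_0)\|\le\eta$ hold, equation* (1.1) *is solvable, and the iterates* (1.2) *exist but do not converge. In particular, for $\varepsilon>2/9$ this happens however small $\eta$ is.*

*Proof.* Multiply $L,\varepsilon,\eta$ by $\lambda\in[0,1]$. The quantity $1-4\varepsilon-\frac94\varepsilon^2-2L\eta$ decreases strictly in $\lambda$ from $1$ to a negative value. Fix $\lambda<1$ slightly beyond its zero, and keep the same letters for the reduced parameters. With $\kappa=\varepsilon/2$ we then have $\kappa<1/8$ and

$$2\kappa<\Delta<5\kappa,\qquad\text{where }\Delta=\sqrt{(1-4\kappa)^2-2L\eta}.$$

It suffices to obtain the three required bounds up to the factor $1/\lambda$.

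*The operators.* Write points of $\ell^1$ as $x=(r,\tau,y)\in\mathbb R\times\mathbb R\times\ell^1$, with the sum norm. Let $y(i)$ and $e_i$, $i\ge1$, be the coordinates and unit vectors of the last factor. Put $\mu=1-3\kappa$ and

$$F(x)=\big(r,\ \mu\tau-L\tau^2/2-\eta,\ (\mu-L\tau)y\big),\qquad Q(x)=Jx:=(0,-\kappa\tau,0).$$

The derivative $F'(x)(\dot r,\dot\tau,\dot y)=(\dot r,(\mu-L\tau)\dot\tau,(\mu-L\tau)\dot y-L\dot\tau y)$ has Lipschitz constant $L$. All divided differences will have norm at most $\kappa$, so any two differ by at most $\varepsilon$. They equal $J$ unless specified below.

The second component of $H$ is $\chi(\tau)=(1-4\kappa)\tau-L\tau^2/2-\eta$. Its least positive zero $\tau^*$ satisfies $\tau^*>\eta$ and $\chi'(\tau^*)=\Delta$. The point $(0,\tau^*,0)$ solves (1.1).

*The first step.* For small $\xi>0$ let $x_{-j}=(j\xi,0,\xi e_1)$, $j=0,1,2$. With $Px=(0,\tau,y)$, define

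$$Q(x_0;x_{-1})=Q(x_{-2};x_0)=\kappa P,\qquad Q(x_{-2};x_{-1})=-\kappa P.$$

This is admissible because $P$ and $J$ annihilate the differences of the initial points. We get $A_0x=(r,\tau,y-L\xi\tau e_1)$. Thus $\|A_0^{-1}\|\le1+L\xi$ and $\|H(x_0)\|\le\eta+\xi$, which gives the required bounds for small $\xi$. Also $x_1=(0,\eta,v_1e_1)$ with $v_1=(3\kappa+L\eta)\xi>0$.

*The later steps.* Let $\tau_n$ be the Newton iterates for $\chi$ starting from $\tau_1=\eta$. By concavity they are nondecreasing and tend to $\tau^*$. Hence $\mu_n=\mu-L\tau_n$ is nonincreasing with limit $\Delta+\kappa>3\kappa$, and $\theta_n=1-\mu_{n+1}/\mu_n\in[0,1)$ tends to $0$. We arrange inductively that

$$x_n=(0,\tau_n,y_n),\qquad y_{n+1}=\theta_ny_n+v_{n+1}e_{n+1},\qquad v_{n+1}>0\quad(n\ge1).\tag{2.20}$$

In particular, $y_n$ has nonnegative coordinates, is supported on $\{1,\dots,n\}$, and $y_n(n)=v_n$.

Given the iterates up to $x_n$, define $f_{n,0}(y)=y(n+1)-y(n)$. For $j=1,2$ let $f_{n,j}=0$ if $n\le2$. If $n\ge3$, let

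$$f_{n,j}(y)=y(n+1)-\zeta_n\Big(\frac{y(n)}{v_n}+\frac{y(n-j)}{v_{n-j}-y_n(n-j)}\Big),$$

where $\zeta_n=(1-\theta_{n-1})\min\{v_n,v_{n-1},v_{n-2}\}$. Since $y_n(n-j)\le\theta_{n-1}v_{n-j}$, all these functionals have norm at most $1$. They satisfy $f_{n,0}(y_{n-1}-y_{n-2})=0$ and $f_{n,j}(y_n-y_{n-j})=0$ for $j=1,2$. Letting them act on the $y$-component, we may therefore set

$$\begin{aligned}Q(x_n;x_{n-1})&=J-\kappa f_{n,1}(\cdot)e_{n+1},\\ Q(x_{n-2};x_n)&=J-\kappa f_{n,2}(\cdot)e_{n+1},\\ Q(x_{n-2};x_{n-1})&=J+\kappa f_{n,0}(\cdot)e_{n+1}.\end{aligned}$$

These operators have norm at most $\kappa$. The points $x_{-2},\dots,x_n$ are distinct, so no ordered pair is assigned twice.

With $f_n=f_{n,0}+f_{n,1}+f_{n,2}$ we have $A_n=F'(x_n)+J-\kappa f_n(\cdot)e_{n+1}$. This operator is block triangular, and it is invertible because $\mu_n>3\kappa$. The second component of (1.2) is the Newton step for $\chi$. The third reads

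$$\mu_ny_{n+1}=(\mu_n-\mu_{n+1})y_n+\kappa f_n(y_{n+1}-y_n)e_{n+1}.$$

This gives (2.20), with

$$\big(\mu_n-\kappa f_n(e_{n+1})\big)v_{n+1}=-\kappa(1-\theta_n)f_n(y_n)>0.$$

For $n\ge3$ we have $f_n(e_{n+1})=3$ and $f_n(y_n)\le-3\zeta_n$. Therefore

$$v_{n+1}\ge\frac{3\kappa(1-\theta_n)(1-\theta_{n-1})}{\mu_n-3\kappa}\min\{v_n,v_{n-1},v_{n-2}\}.$$

The coefficient tends to $3\kappa/(\Delta-2\kappa)>1$, so $\inf_nv_n>0$. As $\|x_{n+1}-x_n\|\ge v_{n+1}$, the iterates do not converge. ∎

**REMARK 2.6.** We compare Theorem 2.1 with [5, Theorem 2.1]. There, (2.1) holds on $D$, and (2.4) holds on $D$ with a function $\omega_2^0$. With $\|x_0-x_{-1}\|\le\alpha$ and $\|x_{-1}-x_{-2}\|\le\beta$, one sets

$$\psi(t)=\omega_1^0(t)+\omega_2^0(t,t+\alpha)+\omega_2^0(t+\alpha+\beta,t)+\omega_2^0(t+\alpha+\beta,t+\alpha),$$

$$\gamma=\Phi\omega_1(\eta)+\max\{\omega_2(\eta,\eta)+\omega_2(0,\eta),\ \omega_2^0(\eta,\alpha)+\omega_2^0(0,\alpha)\}.$$

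Here $\Phi=\int_0^1\varphi(\theta)\,d\theta$ for a function with $\omega_1(\theta t)\le\varphi(\theta)\omega_1(t)$. Conditions (2.3) and (2.4) are assumed at the points of $D$ with $\|x-x_0\|<r_0$, where $\psi(r_0)=1$. The criterion requires a radius $R>\max\{\eta,\alpha,\beta\}$ with $\Omega\subset D$ and

$$\psi(R)<1,\qquad\delta=\frac{\gamma}{1-\psi(R)}<1,\qquad R=\frac{\eta}{1-\delta}.\tag{2.21}$$

Assume all this. Then $R<r_0$ and $x_{-1}\in\Omega$. So (C) holds with $\omega_0(t,t')=\omega_2^0(t,t'+\alpha)+\omega_2^0(0,\alpha)$ and with $\omega_2$ replaced by $\min\{\omega_2,\omega_2^0\}$. Take $s=\eta$. Termwise comparison gives

$$m-c(\eta)\ge1-\psi(R),\qquad\nu\le\gamma\eta,\qquad q\le\delta.$$

Hence $\nu/(m-c(\eta))\le\delta\eta\le s$, and

$$\eta+(1+q)\nu/m\le(1+\delta+\delta^2)\eta\le R.$$

Thus Theorem 2.1 applies whenever [5, Theorem 2.1] does, with the following gains:

- The iterates stay within $(1+\delta+\delta^2)\eta$ of $x_0$, instead of $\eta/(1-\delta)$.
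- For $n\ge1$ the error is at most $\delta^n\eta$, instead of $\delta^n\eta/(1-\delta)$.
- Neither $\beta$ nor the function $\varphi$ is needed.

For the data (1.3), (1.4) with $L>0$ and $h=L\eta$, condition (2.21) forces $\varepsilon<1/5$ and $h<1$. With the best value $\Phi=1/2$, it also makes $LR$ a root of $r^2-(1-5\varepsilon+h/2)r+(1-3\varepsilon)h$. So it requires

$$L\eta\le2\Big(3-7\varepsilon-\sqrt{(3-7\varepsilon)^2-(1-5\varepsilon)^2}\Big).\tag{2.22}$$

For the data (1.3), (1.5) with $\alpha=\beta=0$, the same computation gives $(L+6K)\eta\le6-4\sqrt2$.

**REMARK 2.7.** The usual majorizing-sequence argument (cf. [1, 2, 3, 7]), applied with the estimates (2.10)–(2.14), leads to the recursion

$$\bar t_{n+1}=\bar t_n+\bar s_n,\qquad\bar s_n=\frac{\bar r_n}{\bar m_n-\bar c_n},\qquad\bar r_{n+1}=\big(b(\bar s_n,\bar s_{n-1})+\bar c_n\big)\bar s_n\quad(n\ge1).\tag{2.23}$$

Here $\bar t_0=0$, $\bar t_1=\bar s_0=\eta$, $\bar r_1=\nu$, $\bar m_n=1-a(\bar t_n,\bar t_{n-1})$ and $\bar c_n=c(\bar s_{n-1})$. It proves convergence if all denominators are positive and $\bar t_n\le R$.

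In that case Theorem 2.2 applies too. Define its sequences by equality in (2.17). Suppose that $t_k\le\bar t_k$ for $k\le n$, $s_{n-1}\le\bar s_{n-1}$ and $u_n\le\bar r_n/\bar m_n$, which is true for $n=1$. Then $m_n\ge\bar m_n>\bar c_n\ge c_n$, and

$$s_n=\frac{u_n}{1-c_n/m_n}\le\bar s_n,\qquad t_{n+1}=t_n+s_n-2p_{n-1}\le\bar t_{n+1},$$

where $p_0=0$. Since $g\le b$ and $\bar m_{n+1}\le\bar m_n$,

$$u_{n+1}\le\frac{c_ns_n}{m_n}+\frac{b(s_n,s_{n-1})s_n}{m_{n+1}}\le\frac{\bar r_{n+1}}{\bar m_{n+1}}.$$

By induction, $t_n\le R$ and $u_n\le\bar s_n\to0$.

The converse fails in both model cases. Under (1.3), (1.4), induction gives $\bar r_n=f(\bar t_n)$, where $f(t)=Lt^2/2-(1-5\varepsilon)t+(1-3\varepsilon)\eta$. Positive denominators force $f(0)>0$, and convergence forces $f$ to have a positive zero. So (2.23) requires

$$\varepsilon<1/5,\qquad2L\eta(1-3\varepsilon)\le(1-5\varepsilon)^2.\tag{2.24}$$

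Under (1.5) with $L=\alpha=0$ and $2K=1$, the denominator in (2.23) is $1-\bar t_n$. Already for $\eta=0.42$ one finds $\bar t_2\approx0.572$, $\bar t_3\approx0.748$, $\bar t_4\approx0.917$ and $\bar t_5>1$.

## 3. Numerical examples

The table lists the bounds on $L\eta$ for the data (1.3), (1.4), rounded to four decimals. A dash means that no $\eta>0$ is admitted. By Remark 2.7, every case covered by (2.23) is also covered by Theorem 2.2.

| $\varepsilon$ | 0.10 | 0.15 | 0.18 | 0.19 | 0.20 | 0.21 |
|---|---|---|---|---|---|---|
| Criterion of [5], bound (2.22) | 0.1100 | 0.0322 | 0.0058 | 0.0015 | – | – |
| Recursion (2.23), bound (2.24) | 0.1786 | 0.0568 | 0.0109 | 0.0029 | – | – |
| Corollary 2.3 | 0.1615 | 0.0922 | 0.0506 | 0.0368 | 0.0229 | 0.0091 |
| Upper limit from Theorem 2.5 | 0.2888 | 0.1747 | 0.1036 | 0.0794 | 0.0550 | 0.0304 |

The ratio of the upper limit to the bound of Corollary 2.3 is

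$$\frac{(1-\frac92\varepsilon)(1+\frac12\varepsilon)}{0.6\,(1-\varepsilon/\varepsilon_*)}.$$

It increases with $\varepsilon$, since $1/\varepsilon_*>9/2$, and is less than $2.4$ at $\varepsilon=1/5$. For $\varepsilon=0$ the upper limit $1/2$ comes from $F(x)=x-Lx^2/2-\eta$, $Q=0$. This proves the factor stated in the introduction.

Next take $D=E_1=E_2=\mathbb R^2$ with the maximum norm, write $x=(\xi_1,\xi_2)$, and let

$$F(x)=\begin{pmatrix}\xi_1+\frac12\xi_2^2-0.085\\ \xi_2-\frac12\xi_1^2-0.0968\end{pmatrix},\qquad Q(x)=\frac15\begin{pmatrix}\max\{\xi_1-0.08,\,0\}\\ \max\{\xi_2-0.1,\,0\}\end{pmatrix}.$$

The operator $Q$ is not differentiable at the solution $x^*=(0.08,0.1)$. Let $Q(x;y)$ be the diagonal matrix of difference quotients, with the left derivative used where two coordinates coincide. Its entries lie in $[0,0.2]$.

Choose $x_0=0$, $x_{-1}=(-10^{-4},-10^{-4})$ and $x_{-2}=2x_{-1}$. Then $Q_0=0$, $A_0=I$ and $\eta=0.0968$, and (C) holds with $\omega_1^0(t)=\omega_1(t)=t$ and $\omega_0=\omega_2=0.2$. For $R=0.19$ and $s=0.1$ we obtain

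$$m=0.61,\qquad\nu<0.025<(m-c(s))s,\qquad q<0.94,\qquad\eta+(1+q)\nu/m<0.18.$$

By Theorem 2.1, the method converges to $x^*$, which is the only solution in $\overline{U(x_0,0.19)}$.

The criterion of [5] fails whichever open neighborhood of $x^*$ is taken as $D$, because $\gamma\ge0.4$ and $\psi(R)\ge0.6$. Recursion (2.23), with the functions above, fails as well. It gives $\bar t_4>0.2$, after which the steps $\bar s_n$ increase as long as they are defined.

## 4. Conclusions

Following the auxiliary Newton–secant points gives semi-local criteria for the Newton–Potra method that are strictly weaker than the criterion of [5] and the majorizing-sequence criterion (2.23). The method is unchanged, and no additional information about the operators is used.

The exact thresholds remain open. Under (1.3) and (1.4), the supremum of the values of $\varepsilon$ for which a short first step guarantees convergence lies between $0.2165\ldots$ and $2/9$. Under (1.3) and (1.5), the best constant in (2.18) lies between $0.44$ and $1/2$. Theorem 2.5 uses a nonsymmetric divided difference of a linear operator, so particular spaces or particular divided differences may admit larger values of $\varepsilon$.

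## References

[1] I. K. Argyros, *A unifying local-semilocal convergence analysis and applications for two-point Newton-like methods in Banach space*, J. Math. Anal. Appl. 298 (2004), 374–397.

[2] I. K. Argyros and S. George, *On the convergence of Newton-like methods using restricted domains*, Numer. Algorithms 75 (2017), 553–567.

[3] I. K. Argyros and S. Hilout, *Expanding the applicability of two-point Newton-like methods under generalized conditions*, Appl. Math. (Warsaw) 40 (2013), 63–90.

[4] I. K. Argyros, S. Shakhno, Yu. Shunkin and H. Yarmola, *Extended convergence analysis of Newton–Potra solver for equations*, J. Numer. Anal. Approx. Theory 49 (2020), 100–112.

[5] I. K. Argyros, S. Shakhno, Yu. Shunkin and H. Yarmola, *Extended convergence analysis of the Newton–Potra method under weak conditions*, Appl. Math. (Warsaw) 48 (2021), 101–110.

[6] E. Cătinaş, *On some iterative methods for solving nonlinear equations*, Rev. Anal. Numér. Théor. Approx. 23 (1994), 47–53.

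[7] X. Chen and T. Yamamoto, *Convergence domains of certain iterative methods for solving nonlinear equations*, Numer. Funct. Anal. Optim. 10 (1989), 37–48.

[8] M. A. Hernández and M. J. Rubio, *The Secant method for nondifferentiable operators*, Appl. Math. Lett. 15 (2002), 395–399.

[9] F. A. Potra, *On an iterative algorithm of order 1.839… for solving nonlinear operator equations*, Numer. Funct. Anal. Optim. 7 (1984–1985), 75–106.

[10] S. M. Shakhno, A.-V. I. Babjak and H. P. Yarmola, *Combined Newton–Potra method for solving nonlinear operator equations*, J. Numer. Appl. Math. 3 (2015), 170–178 (in Ukrainian).

[11] S. M. Shakhno and H. P. Yarmola, *On convergence of Newton–Potra method under weak conditions*, Visnyk Lviv Univ. Ser. Appl. Math. Comput. Sci. 25 (2017), 49–55 (in Ukrainian).

[12] P. P. Zabrejko and D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. 9 (1987), 671–684.
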